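\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ls}{\mathcal{L}_s}
\newcommand{\Lh}{\mathcal{L}_h}
\newcommand{\Bd}{\mathcal{B}_d}
\newcommand{\VI}{\mathcal{VI}}
\newcommand{\BL}{\mathcal{BL}}
\newcommand{\im}{\mathrm{i}}

\title{Quasi-Optimal Navigation in Sphere Worlds:\\ A Short Proof of a Corrected Theorem and a Counterexample to Convergence in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheniouni, Berkane and Tayebi steer a point mass through an $n$-dimensional sphere world by projecting a nominal velocity successively onto cones that enclose the obstacles. Their main theorem asserts safety, convergence to the set of equilibria, instability of the set of undesired equilibria, local exponential stability of the target, and quasi-optimality. We show that it is false as stated: for every $n\geq3$, there is a world of unit balls in which their controller has a periodic orbit. We give a short proof of a corrected theorem. If blocking obstacles are selected by tangent length, which is the rule of the original algorithm when the radii are equal, then convergence holds in the plane and the other four assertions hold for all $n\geq2$. The proof rests on one observation: near any point, the state-dependent recursion is then a composition of projections in a fixed order.
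\end{abstract}

\section{Introduction}

\subsection{Motivation}
The feedback of Cheniouni, Berkane and Tayebi \cite{CBT} produces short collision-free paths without a planning stage. It starts from the velocity that points at the target and bends it around one blocking obstacle after another. Their main result \cite[Theorem 1]{CBT} makes five claims for every $n\geq2$: i) forward invariance of the free space, ii) convergence of all trajectories to the set of equilibria, iii) instability of the set of undesired equilibria, iv) local exponential stability of the target, and v) quasi-optimality.

The difficulty in the analysis is that the number and the order of the projections depend on the position. The present paper removes this dependence locally. We do not obtain the theorem at its stated strength, and no proof can, because claim ii) fails for $n\geq3$.

\subsection{Prior Literature}
Navigation in sphere worlds goes back to Koditschek and Rimon \cite{KR}. Berkane \cite{Berkane} projects the nominal velocity onto the tangent cone of the free space, which gives the sliding motion that we use for claim iii). Successive projections onto enclosing cones were introduced in \cite{ACC} and developed in \cite{CBT}. The later paper \cite{Hybrid} treats a single obstacle by hybrid feedback.

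The only proof of \cite[Theorem 1]{CBT} known to us is the original one. It uses Lagrange multipliers for the projection, an expansion of the nested projections for uniqueness, and an auxiliary function on a tube for instability. Two of its steps are incomplete. The proof of \cite[Lemma 3]{CBT} bounds by $M\|x-y\|$ a quantity that does not tend to zero as $y\to x$. The convergence statement \cite[Lemma 4]{CBT} is supported only by a computation of the equilibria. We keep from \cite{CBT} the plan of combining Nagumo's theorem with a one-sided Lipschitz estimate, but we use none of its lemmas.

Several other ideas are borrowed. Sorting objects in depth by the power of the viewpoint is the idea behind Edelsbrunner's acyclicity theorem \cite{Edelsbrunner}. Closing a planar orbit with a transversal segment comes from Poincar\'e--Bendixson theory \cite{Bendixson}. The rotation in our counterexample is a discrete form of the holonomy of the Prytz planimeter \cite{Foote}. A similar contrast between two and three dimensions was found for barrier-function safety filters by Mestres et al.\ \cite[Proposition 4.5 and Example 4.6]{Mestres}. In their example the nominal dynamics already rotate, whereas here the obstacles alone create the rotation.

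\subsection{Contributions}
\begin{itemize}
\item When obstacles are selected by tangent length, we prove claims i), iii), iv) and v) for all $n\geq2$, and claim ii) for $n=2$ (Theorem \ref{thm:main}). The proof needs no multipliers, no expansion of the recursion and no tubes.
\item For equal radii, this selection rule is that of \cite[Algorithm 1]{CBT}. For unequal radii, the original rule still satisfies the boundary condition for safety, and claims iii)--v) hold for its continuously differentiable solutions. However, it can be discontinuous, and such solutions can cease to exist (Remark \ref{rem:corner}).
\item We disprove claim ii) for every $n\geq3$, using unit obstacles and the original controller (Theorem \ref{thm:counter}). The same example disproves the conjecture, made after \cite[Theorem 1]{CBT}, that the target is almost globally asymptotically stable for $n=3$.
\end{itemize}

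\subsection{Organization}
Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the setting. Section \ref{sec:sets} orders the obstacles, and Section \ref{sec:ctrl} describes the controller. The results are stated in Section \ref{sec:analysis}, and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{Notations and Preliminaries}\label{sec:not}
We write $\mathcal{B}(c,r)$ for a closed Euclidean ball, $d(x,\mathcal{A})$ for the distance from a point to a set, and $\angle(v,w)\in[0,\pi]$ for the angle between non-zero vectors. The segment from $x$ to $y$ is $\Ls(x,y)$, and the closed half-line from $x$ in direction $v$ is $\Lh(x,v)$. For a unit vector $a$, let $\pi^\bot(a):=I_n-aa^\top$.

Solutions of differential equations are continuously differentiable ($C^1$), and uniqueness refers to forward time. A set of equilibria is \emph{unstable} if, for some $\delta>0$, there are solutions that start arbitrarily close to it and leave its $\delta$-neighborhood. We use two classical theorems.
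\begin{itemize}
\item \emph{Nagumo's theorem} \cite{Nagumo}. Let $\mathcal{A}\subset\R^n$ be compact, and let $f:\mathcal{A}\to\R^n$ be continuous. Suppose that each $f(x)$ belongs to the tangent cone $\mathcal{T}_{\mathcal{A}}(x):=\{v\mid\liminf_{\tau\downarrow0}d(x+\tau v,\mathcal{A})/\tau=0\}$. Then $\dot x=f(x)$ has a solution $[0,\infty)\to\mathcal{A}$ from every point of $\mathcal{A}$.
\item \emph{Hopf's theorem} \cite{Hopf}. Consider a simple closed plane curve made of finitely many regular $C^1$ arcs, without cusps. The increments of the tangent angle along the arcs and the exterior angles at the corners, taken in $(-\pi,\pi)$, add up to $\pm2\pi$.
\end{itemize}

\section{Problem Formulation}\label{sec:prob}
The workspace is $\mathcal{W}:=\mathcal{B}(0,r_0)\subset\R^n$. The obstacles are the balls $\Ob_i:=\mathcal{B}(c_i,r_i)$, with $r_i>0$, $i\in\mathbb{I}:=\{1,\dots,m\}$ and $m\geq1$. The free space $\F$ is $\mathcal{W}$ with the interiors of the obstacles removed. The two assumptions of \cite[Theorem 1]{CBT} are in force throughout.
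\begin{assumption}\label{as:1}
Every obstacle lies in the interior of $\mathcal{W}$.
\end{assumption}
\begin{assumption}\label{as:2}
No two obstacles meet.
\end{assumption}
Given a target $x_d$ in the interior of $\F$, we study the system
\begin{equation}\label{eq:loop}
\dot x=u(x),\qquad x(0)\in\F,
\end{equation}
where $u$ is the feedback of Section \ref{sec:ctrl}.

\section{Sets Definition and Obstacles Ordering}\label{sec:sets}
For $x\in\F$ and $i\in\mathbb{I}$, the cone that encloses $\Ob_i$ has axis, half-aperture and \emph{tangent length}
\[
a_i(x):=\frac{c_i-x}{\|c_i-x\|},\qquad \theta_i(x):=\arcsin\frac{r_i}{\|c_i-x\|},\qquad \ell_i(x):=\sqrt{\|c_i-x\|^2-r_i^2}.
\]
Thus $\cot\theta_i=\ell_i/r_i$. The vectors in this cone form the set $\K_i(x):=\{v\mid a_i^\top v\geq\|v\|\cos\theta_i\}$. We treat the target as one more ball $\Ob_0:=\{x_d\}$, of radius zero, with $\ell_0(x):=\|x_d-x\|$.

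\begin{lemma}\label{lem:order}
Let $x\in\F$. If a half-line from $x$ meets $\Ob_i$, where $0\leq i\leq m$, then its point at distance $\ell_i(x)$ from $x$ belongs to $\Ob_i$. Consequently, the balls met by a half-line from $x$ are met in strictly increasing order of $\ell_i(x)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}
In other words, one sorting of the balls gives their order in depth in all directions at once.

\section{Control Design}\label{sec:ctrl}

\subsection{Single Obstacle Case}
For $x\in\F$ and $v\in\R^n$, define
\begin{equation}\label{eq:proj}
\Pi_i(x,v):=\pi^\bot(a_i)v+\min\Bigl\{a_i^\top v,\ \frac{\ell_i}{r_i}\,\|\pi^\bot(a_i)v\|\Bigr\}\,a_i .
\end{equation}
This map keeps the component of $v$ orthogonal to the axis and caps the axial component. It leaves $v$ unchanged if $v=0$ or $v\notin\K_i(x)$. For a non-zero $v\in\K_i(x)$, with $\beta:=\angle(v,a_i)\leq\theta_i$, it gives
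\[
\Pi_i(x,v)=v-\|v\|\frac{\sin(\theta_i-\beta)}{\sin\theta_i}\,a_i ,
\]
which is the vector denoted by $\xi(v,x,i)$ in \cite{CBT}. By \eqref{eq:proj}, this vector vanishes exactly when $\beta=0$. Otherwise it lies on the surface of the cone, at angle $\theta_i-\beta<\pi/2$ from $v$. By the triangle inequality for angles, no direction on that surface is closer to $v$.

\subsection{Multiple Obstacles Case}
Fix $\gamma>0$. At $x\in\F$, start from $u_0:=\gamma(x_d-x)$, $y_0:=x_d$ and $i_0:=0$. At step $p$, if $u_p\neq0$, an obstacle $\Ob_k$ with $k\neq i_p$ is said to \emph{block} if it meets $\Ls(x,y_p)$ and $u_p\in\K_k(x)$.\footnote{The second condition follows from the first unless $x\in\partial\Ob_k$. It is the condition $\beta\leq\theta_k$ under which \cite{CBT} defines the projection.} If $u_p=0$ or nothing blocks, stop and set $u(x):=u_p$. Otherwise, select a blocking obstacle $i_{p+1}$ and put
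\begin{equation}\label{eq:rec}
u_{p+1}:=\Pi_{i_{p+1}}(x,u_p),\qquad y_{p+1}:=x+\ell_{i_{p+1}}(x)\frac{u_{p+1}}{\|u_{p+1}\|}.
\end{equation}
The point of tangency $y_{p+1}\in\partial\Ob_{i_{p+1}}$ is needed only if $u_{p+1}\neq0$. By Lemma \ref{lem:order}, $\ell_{i_p}(x)$ decreases strictly with $p$, so there are at most $m$ projections.

We consider two rules for the selection:
\begin{itemize}
\item[(D)] minimize the distance $d(y_p,\Ob_k)$, as in \cite[Algorithm 1]{CBT}, with ties broken arbitrarily;\footnote{The prose of \cite{CBT} measures the distance from $\Ob_{i_p}$ instead of $y_p$. That variant selects the same obstacles in the proof of Theorem \ref{thm:counter}, so the counterexample applies to it too.}
\item[(T)] minimize the tangent length $\ell_k(y_p)$.
\end{itemize}
By Lemma \ref{lem:order}, applied at $y_p$, rule (T) selects the first blocking obstacle on the way from $y_p$ to $x$. Since $\ell_k(y)^2=d(y,\Ob_k)\,(d(y,\Ob_k)+2r_k)$, \emph{the two rules coincide when the radii are equal}.

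The visible set $\VI$ consists of the points of $\F$ at which the recursion stops at step $0$, and the blind set is $\BL:=\F\setminus\VI$. Let $\mathcal{L}_i$ be the set of points at which obstacle $i$ is selected with $\beta=0$. The set of zeros of $u$ is then
\[
\zeta:=\{x_d\}\cup\bigcup_{i\in\mathbb{I}}\mathcal{L}_i .
\]

\subsection{Characterization of the generated trajectories}
The \emph{virtual destination} of \cite{CBT} is $x_d$ when $x\in\VI$. When $x\in\BL$, its direction from $x$ is obtained from $x_d-x$ as follows: for each selected obstacle in turn, the current direction is replaced by the closest one on the surface of the enclosing cone.

\begin{definition}[after {\cite[Definition 1]{CBT}}]\label{def:qo}
A $C^1$ trajectory from $x(0)$ to $x_d$ is \emph{quasi-optimal} if either $x(0)\in\VI$ and the trajectory is a shortest path, or $x(0)\in\BL$ and its velocity is everywhere directed at the current virtual destination.
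\end{definition}

\section{Safety and Stability Analysis}\label{sec:analysis}
The first lemma is the key step. It replaces the recursion by a formula with no selection in it.

\begin{lemma}[Fixed order]\label{lem:fixed}
Under rule (T), every $\bar x\in\F$ has a neighborhood in $\F$ and a fixed list of distinct obstacles $k_1,\dots,k_s$ such that, on this neighborhood,
\begin{equation}\label{eq:fixed}
u=v_s,\qquad\text{where}\quad v_0:=u_0,\quad v_j(x):=\Pi_{k_j}(x,v_{j-1}(x)).
\end{equation}
The steps that change the vector are the same in \eqref{eq:rec} and \eqref{eq:fixed}. If $\bar x\in\partial\Ob_k$, then $k_s=k$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

The only ingredient of \eqref{eq:fixed} that is not locally Lipschitz is the square root $\ell_k$ at $\partial\Ob_k$. It occurs in the last projection only, and with a favorable sign.

\begin{lemma}[Safety]\label{lem:safe}
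Under either rule, $u(x)\in\mathcal{T}_\F(x)$ for all $x\in\F$. Under rule (T), $u$ is continuous, and \eqref{eq:loop} has a unique solution $[0,\infty)\to\F$ from every initial condition.
\end{lemma}
\begin{proof}
See Appendix \ref{app:safe}.
\end{proof}

For stability, it is enough to look at one obstacle. Let $\star\in\mathbb{I}$ minimize $\ell_i(x_d)$, and set
\[
r_d:=\ell_\star(x_d)>0,\qquad \Bd:=\{x\in\F\mid\|x-x_d\|<r_d\},\qquad \Lambda:=\Lh(x_d,c_\star-x_d).
\]

\begin{lemma}\label{lem:near}
Statements a) and b) hold under either rule, and c) holds under rule (T).
\begin{itemize}
\item[a)] $\Bd\subset\VI$, and the only solution from $x(0)\in\VI$ is $x(t)=x_d+e^{-\gamma t}(x(0)-x_d)$.
\item[b)] $u=\pi^\bot(a_\star)u_0$ on the cap $\partial\Ob_\star\setminus\Bd$.
\item[c)] $\Lambda\cap\F\subset\Bd\cup\mathcal{L}_\star$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:near}.
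\end{proof}

By c), a trajectory that meets $\Lambda$ either stops or goes straight to the target. In the plane, this prevents trajectories from circling the target, which leads to the next lemma.

\begin{lemma}\label{lem:plane}
For $n=2$ and rule (T), every solution of \eqref{eq:loop} satisfies $d(x(t),\zeta)\to0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:plane}.
\end{proof}

We can now state the corrected form of \cite[Theorem 1]{CBT}, with the same numbering of the items.

\begin{theorem}\label{thm:main}
Let $n\geq2$, and let Assumptions \ref{as:1} and \ref{as:2} hold. Use rule (T), or rule (D) with obstacles of equal radii. Then:
\begin{itemize}
\item[i)] From each point of $\F$ there is a unique solution, which stays in $\F$ for all $t\geq0$.
\item[ii)] If $n=2$, every solution approaches the set $\zeta$.
\item[iii)] The undesired equilibria form an unstable set $\bigcup_i\mathcal{L}_i$.
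\item[iv)] The target is locally exponentially stable, with rate $\gamma$ on $\Bd$.
\item[v)] Every solution that tends to $x_d$ is quasi-optimal.
\end{itemize}
Items iii)--v) also hold under rule (D) with arbitrary radii.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

As in the original statement, item iii) concerns the union of the sets $\mathcal{L}_i$. Item v) covers all the trajectories to which Definition \ref{def:qo} applies. The next remark shows that item i) does not extend to rule (D) with arbitrary radii.

\begin{rem}\label{rem:corner}
In a large planar workspace, take $x_d=0$, $\Ob_1=\mathcal{B}((40,-100),100)$ and $\Ob_2=\mathcal{B}((12,-1),2)$. These discs are disjoint, $d(x_d,\Ob_1)<8<d(x_d,\Ob_2)$, and $\ell_1(x_d)=40$. On the part of $\partial\Ob_1$ where $\|x\|\geq40$, rule (D) selects $\Ob_1$ and stops. A solution therefore slides along $\partial\Ob_1$ and reaches $q=(40,0)$ with velocity $(-40\gamma,0)$.

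A $C^1$ continuation would enter the region $\|x\|<40$. There $\Ob_1$ does not block at step $0$ (see Appendix \ref{app:near}), while $\Ob_2$ does block near $q$. The vector $u_1$ follows the upper tangent to $\Ob_2$, so its vertical component has a positive lower bound near $q$. Since $\K_1(x)$ is close to the lower half-plane, $u=u_1$ at these points. Hence $u$ is discontinuous at $q$, and the solution has no $C^1$ continuation.
\end{rem}

\subsection*{Periodic orbits in higher-dimensional spaces ($n\geq3$)}
The restriction to the plane in item ii) is also necessary.

\begin{theorem}\label{thm:counter}
For every $n\geq3$, there are a target and a sphere world with obstacles of radius $1$, satisfying Assumptions \ref{as:1} and \ref{as:2}, with the following properties under either rule.
\begin{itemize}
\item[i)] System \eqref{eq:loop} has a periodic solution that stays at a positive distance from $\zeta$.
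\item[ii)] If $n=3$, there is a non-empty open set of initial conditions whose solutions do not tend to $x_d$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

In this world, the vehicle sits behind one obstacle, slightly off the line through its center and the target. A long chain of distant obstacles winds around that line. The chain turns the sideways component of the velocity through about $120^\circ$, so that it points around the line and partly toward it. The curvature of the last obstacle pushes the vehicle outward, and the two radial effects balance on a closed orbit.

\section{Conclusion}\label{sec:concl}
When obstacles are selected by tangent length, the controller of \cite{CBT} is locally a fixed composition of explicit maps. This gives a short proof of its main theorem in the plane, and of all its claims except convergence in higher dimensions, where convergence is false. We have not settled planar convergence under rule (D) with unequal radii, where Remark \ref{rem:corner} calls for a weaker notion of solution. The results of \cite{CBT} on planar regions of attraction and on sensor-based navigation are not examined here.

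\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:order}}\label{app:order}
Let $e$ be the unit direction of the half-line, and let $c_0:=x_d$. The point $x+te$ lies in $\Ob_i$ if and only if $t^2-2t\,e^\top(c_i-x)+\ell_i^2\leq0$. If $\ell_i=0$, this holds at $t=0$. Otherwise, the two roots are positive and have product $\ell_i^2$, so $\ell_i$ lies between them. Disjoint balls cut the half-line in disjoint intervals, which are therefore ordered like the numbers $\ell_i$. \qed

\subsection{Proof of Lemma \ref{lem:fixed}}\label{app:fixed}
List the indices $0,\dots,m$ by decreasing $\ell_i(\bar x)$, breaking ties arbitrarily, and let $k_1,\dots,k_s$ be those that come after $0$. If $\bar x\in\partial\Ob_k$, then $k$ is the only index with $\ell_k(\bar x)=0$, so it comes last.

For $x$ near $\bar x$, a half-line from $x$ that meets two of the balls meets first the one that is later in the list. Indeed, if their tangent lengths differ at $\bar x$, the inequality persists near $\bar x$ and Lemma \ref{lem:order} applies. If they are equal, no half-line from $\bar x$ meets both balls, by Lemma \ref{lem:order}. By compactness, the same is then true near $\bar x$.

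Suppose that the recursion at such a point $x$ has reached $u_p\neq0$. An obstacle $k\neq i_p$ with $u_p\in\K_k(x)$ is met by $\Lh(x,u_p)$. It blocks exactly when it is met before $\Ob_{i_p}$, that is, when $k$ comes after $i_p$ in the list. Rule (T) selects the first such $k$ in the list. The projections for the indices between $i_p$ and $k$ leave $u_p$ unchanged. So do all the remaining projections if there is no such $k$, or if $u_p=0$. This proves \eqref{eq:fixed}. \qed

\subsection{Proof of Lemma \ref{lem:safe}}\label{app:safe}
At $x\in\partial\mathcal{W}$, the vector $u(x)$ is zero or points at some $y_p$, which is interior to $\mathcal{W}$. At $x\in\partial\Ob_k$, we have $a_k^\top u(x)\leq0$, since otherwise $\Ob_k$ would still block. Hence $u(x)\in\mathcal{T}_\F(x)$ everywhere. Under rule (T), $u$ is continuous by \eqref{eq:proj} and \eqref{eq:fixed}, and Nagumo's theorem gives existence.

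For uniqueness, it suffices by Gronwall's inequality to prove, near each $\bar x\in\F$, a bound
\begin{equation}\label{eq:osl}
(x-x')^\top(u(x)-u(x'))\leq C\|x-x'\|^2 .
\end{equation}
Away from the obstacles, \eqref{eq:fixed} is locally Lipschitz. Near $\bar x\in\partial\Ob_k$, the map $v_{s-1}$ is Lipschitz. Write $u(x)=U(x,\ell_k(x))$, where $U(x,\lambda)$ is $\Pi_k(x,v_{s-1}(x))$ with $\ell_k$ replaced by $\lambda$ in \eqref{eq:proj}. The map $U$ is Lipschitz in $x$, uniformly for bounded $\lambda$.

By symmetry, assume $\|x-c_k\|\geq\|x'-c_k\|$. Then $U(x,\ell_k(x))-U(x,\ell_k(x'))$ is a non-negative multiple of $a_k(x)$, and
\[
(x-x')^\top a_k(x)\leq\|x'-c_k\|-\|x-c_k\|\leq0 .
\]
The left side of \eqref{eq:osl} is thus at most $(x-x')^\top\bigl(U(x,\ell_k(x'))-U(x',\ell_k(x'))\bigr)\leq C\|x-x'\|^2$. \qed

\subsection{Proof of Lemma \ref{lem:near}}\label{app:near}
For $x\in\partial\Ob_k$, expanding the squared norm of $x_d-c_k=(x_d-x)-r_ka_k$ gives
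\begin{equation}\label{eq:rim}
2r_k\,a_k^\top(x_d-x)=\|x-x_d\|^2-\ell_k(x_d)^2 .
\end{equation}

a) Suppose that $\|x-x_d\|<\ell_k(x_d)$ and that $\Ob_k$ meets $\Ls(x_d,x)$. By Lemma \ref{lem:order}, $\Ob_k$ also meets the extension of this segment beyond $x$. By convexity, $x\in\partial\Ob_k$, and \eqref{eq:rim} gives $u_0\notin\K_k(x)$. So $\Ob_k$ does not block, and $\Bd\subset\VI$. Blocking at step $0$ is a closed condition, so $\VI$ is open in $\F$. It also contains the segment from each of its points to $x_d$, and $u=u_0$ on it. This gives the stated solution and its uniqueness.

b) At a point $x$ of the cap, $\Ob_\star$ blocks by \eqref{eq:rim}. No other obstacle meets $\Ls(x_d,x)$, since by Lemma \ref{lem:order} it would have a smaller tangent length from $x_d$. As $\ell_\star(x)=0$, the recursion stops at $u_1=\pi^\bot(a_\star)u_0$.

c) The points of $\Lambda\cap\F$ in front of $\Ob_\star$ are within $d(x_d,\Ob_\star)<r_d$ of the target. At the points behind it, $\Ob_\star$ blocks with $\beta=0$, and rule (T) selects it first. \qed

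\subsection{Proof of Lemma \ref{lem:plane}}\label{app:plane}
Let $G:=\F\setminus(\zeta\cup\Lambda)$, which is open in $\F$. Choose a continuous polar angle of $x_d-x$ on $\R^2\setminus\Lambda$. For $x\in G$, add to it the signed angles, each in $(-\pi/2,\pi/2)$, through which the successive projections turn the vector. The result $\psi(x)$ is a real-valued polar angle of $u(x)$. By Lemma \ref{lem:fixed}, $\psi$ is continuous on $G$.

A solution that meets $\zeta$ stays there, and one that meets $\Bd$ tends to $x_d$. Consider any other solution, and suppose that it has an $\omega$-limit point $q\notin\zeta$. Since $\Bd$ is open in $\F$, we have $q\notin\Bd$. By Lemma \ref{lem:near}c), both the solution and $q$ lie in $G$.

Take a closed disc centered at $q$ whose intersection with $\F$ lies in $G$, and so small that $\|u-u(q)\|\leq\|u(q)\|/2$ and $|\psi-\psi(q)|<\pi/2$ there. Let $\Sigma$ be its diameter orthogonal to $u(q)$. Every sufficiently close return to $q$ produces a crossing of $\Sigma$. All crossings are transversal, so their times are isolated. Let $t_1<t_2$ be consecutive crossing times, and put $\psi_j:=\psi(x(t_j))$.

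The solution is injective on $[t_1,t_2)$. Indeed, if $x(t)=x(t')$ with $t_1\leq t<t'<t_2$, then uniqueness gives a crossing at the intermediate time $t_2-t'+t$. The arc $x([t_1,t_2])$ and the piece of $\Sigma$ from $x(t_2)$ to $x(t_1)$ therefore form a simple closed curve.

If that piece is a single point, the total turning of the curve is $\psi_2-\psi_1=0$. Otherwise, the piece has direction $\chi=\psi(q)\pm\pi/2$, and the total turning, including the two corners, is
\[
(\psi_2-\psi_1)+(\chi-\psi_2)+(\psi_1-\chi)=0 .
\]
Both cases contradict Hopf's theorem. Hence all $\omega$-limit points lie in $\zeta$, and the lemma follows because $\F$ is compact. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Items i), ii) and iv) are Lemmas \ref{lem:safe}, \ref{lem:plane} and \ref{lem:near}a). For item v), a solution from $\VI$ is a straight segment by Lemma \ref{lem:near}a). On $\BL$, each projection minimizes the angle, as noted after \eqref{eq:proj}, so $\dot x=u(x)$ is directed at the virtual destination.

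For item iii), Lemma \ref{lem:near}b) says that, on the cap $\partial\Ob_\star\setminus\Bd$, the field $u$ is the negative gradient of $\frac\gamma2\|x-x_d\|^2$ restricted to the sphere. Its only zero on the cap is the point $x^\star\in\mathcal{L}_\star$ farthest from $x_d$. From any other point of the cap, the gradient flow reaches the rim $\|x-x_d\|=r_d$ in finite time. There $u=u_0$ by \eqref{eq:rim}, and the solution continues along the tangent segment, through $\Bd$, toward $x_d$. Thus solutions that start arbitrarily close to $x^\star$ tend to $x_d$. By Lemma \ref{lem:near}a), $x_d$ is at distance at least $r_d$ from $\bigcup_i\mathcal{L}_i$. \qed

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}
We first take $n=3$ and write $\R^3=\mathbb{C}\times\R$, with imaginary unit $\im$. We call the first coordinate horizontal and the second the height.

\medskip\noindent\textbf{Step 1: small pushes produce a rotation.}
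For $0<\varepsilon<1/2$ and $|\eta_1|=1$, define
\[
\eta_{k+1}:=\frac{\eta_k-\varepsilon\,\im^{k-1}}{|\eta_k-\varepsilon\,\im^{k-1}|},\qquad w_1:=0,\qquad w_{k+1}:=\frac{w_k+\varepsilon\,\im^{k-1}}{2}.
\]
Note that $|w_k|\leq\varepsilon$. With $\eta_k=e^{\im\varphi_k}$ and $\alpha_k:=(k-1)\pi/2$, we have, uniformly in $\varphi_k$,
\begin{align*}
\varphi_{k+1}-\varphi_k&=\operatorname{Im}\log\bigl(1-\varepsilon e^{\im(\alpha_k-\varphi_k)}\bigr)\\
&=\varepsilon\sin(\varphi_k-\alpha_k)+\tfrac{\varepsilon^2}{2}\sin2(\varphi_k-\alpha_k)+O(\varepsilon^3).
\end{align*}
Put $S:=\sin\varphi_1$ and $C:=\cos\varphi_1$. Up to $O(\varepsilon^3)$, four steps give
\begin{align*}
\varphi_2&=\varphi_1+\varepsilon S+\varepsilon^2SC, & \varphi_3&=\varphi_1+\varepsilon(S-C)+\varepsilon^2S^2,\\
\varphi_4&=\varphi_1-\varepsilon C+\varepsilon^2, & \varphi_5&=\varphi_1+\varepsilon^2 .
\end{align*}
For a large integer $M$, take $\varepsilon:=\sqrt{2\pi/(3M)}$ and $N:=4M+1$. Repeating the four steps $M$ times gives $\varphi_N=\varphi_1+2\pi/3+O(\varepsilon)$. We fix $M$ so large that
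\begin{equation}\label{eq:rot}
|w_N+\eta_N-e^{2\pi\im/3}\eta_1|\leq1/8\qquad\text{whenever }|\eta_1|=1 .
\end{equation}

\medskip\noindent\textbf{Step 2: the world.}
For large $L$, take $N+1$ obstacles of radius $1$, with
\[
x_d:=(0,2^NL),\qquad c_k:=(w_k,2^{N-k}L)\quad(1\leq k\leq N),\qquad c_{N+1}:=(0,0),\qquad r_0:=2^{N+1}L .
\]
Assumptions \ref{as:1} and \ref{as:2} hold, and the two rules coincide. We evaluate $u$ at the points
\[
x=\rho\,\omega,\qquad \omega:=\Bigl(z/L,\ -\sqrt{1-|z|^2/L^2}\Bigr),\qquad 1\leq\rho\leq2,\quad |z|\leq1 .
\]
If $z=0$, then $\Ob_1$ is selected with $\beta=0$, so $u(x)=0$. Assume that $z\neq0$, and put $\eta_1:=z/|z|$. From now on, $o(1)$ and $O(1)$ refer to $L\to\infty$ and are uniform in $\rho$ and $z$.

\medskip\noindent\textbf{Step 3: the recursion.}
We show by induction that, for $1\leq k\leq N$,
\begin{equation}\label{eq:ind}
i_k=k,\qquad u_k\neq0,\qquad y_k=c_k+(\eta_k,0)+o(1).
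\end{equation}
Let $q_k$ be the point of $\Ls(x,y_{k-1})$ at the height of $c_k$. It lies a fraction $1/2+o(1)$ of the way along this segment, and the horizontal coordinate of $x$ is $\rho z/L=o(1)$. Hence $q_1-c_1$ is a positive multiple of $(z,0)$, of length $o(1)$. For $k\geq2$,
\[
q_k-c_k=\Bigl(\frac{w_{k-1}+\eta_{k-1}}{2}-w_k,\ 0\Bigr)+o(1)=\frac12\bigl(\eta_{k-1}-\varepsilon\,\im^{k-2},\ 0\bigr)+o(1).
\]
In both cases $0<\|q_k-c_k\|<1$, and the unit vector along $q_k-c_k$ is $(\eta_k,0)+o(1)$. In particular, $\Ob_k$ blocks. An obstacle of smaller index has just been used or lies above the segment. An obstacle of larger index is farther from $y_{k-1}$ than $\Ob_k$ is, by at least $L-O(1)$. So $\Ob_k$ is selected.

Now $a_k=(0,1)+o(1)$ and $\theta_k=o(1)$. The vector $\pi^\bot(a_k)u_{k-1}$ is a positive multiple of $\pi^\bot(a_k)(q_k-x)=\pi^\bot(a_k)(q_k-c_k)$. It is therefore non-zero, with unit direction $\nu=(\eta_k,0)+o(1)$. Thus $u_k\neq0$, and the point of tangency is $y_k=c_k+\cos\theta_k\,\nu-\sin\theta_k\,a_k$. This proves \eqref{eq:ind}.

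The segment $\Ls(x,y_N)$ passes within $o(1)$ of the origin, and $\Ob_{N+1}$ is its only blocking obstacle. The next segment has length at most $\sqrt3$, so nothing blocks it. Hence $u=\Pi_{N+1}(x,u_N)$.

\medskip\noindent\textbf{Step 4: the dynamics.}
Since $a_{N+1}=-\omega$ and $u_N\in\K_{N+1}(x)$, formula \eqref{eq:proj} gives $\dot\rho\leq0$, with equality at $\rho=1$. It also gives $\rho\,\dot\omega=\pi^\bot(\omega)u_N$. This vector is a positive multiple of
\[
\pi^\bot(\omega)(y_N-x)=y_N-(\omega^\top y_N)\,\omega .
\]
By \eqref{eq:ind}, $y_N=(w_N+\eta_N,L)+o(1)$, so $\omega^\top y_N=-L+o(1)$. The horizontal coordinate of the displayed vector is therefore $w_N+\eta_N+z+o(1)$. Fixing $L$ large and using \eqref{eq:rot}, we obtain
\[
\dot z=\mu\Bigl(z+e^{2\pi\im/3}\frac{z}{|z|}+E\Bigr),\qquad \mu>0,\quad|E|<\frac14 .
\]
Here $\mu$ and $E$ are smooth for $z\neq0$, because each of the first $N$ projections has $0<\beta<\theta_k$ and $\ell_k>0$. In polar coordinates $z=\sigma e^{\im\vartheta}$, this reads
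\[
\dot\sigma=\mu\bigl(\sigma-\tfrac12+E_1\bigr),\qquad \sigma\dot\vartheta=\mu\bigl(\tfrac{\sqrt3}{2}+E_2\bigr),\qquad |E_1|,|E_2|<\tfrac14 .
\]
Thus $\dot\vartheta>0$ throughout, $\dot\sigma<0$ at $\sigma=1/4$, and $\dot\sigma>0$ at $\sigma=3/4$.

On the sphere $\rho=1$, the annulus $1/4\leq\sigma\leq3/4$ is therefore invariant in reverse time. Following the reversed flow for one full turn defines a continuous map of $[1/4,3/4]$ into itself. This map has a fixed point, which gives a periodic solution of \eqref{eq:loop} along which $u\neq0$. The set $\zeta$ is closed by Lemma \ref{lem:safe}, so the orbit is at a positive distance from it. This proves item i) for $n=3$. For $n>3$, place the same centers and target in $\R^3\times\{0\}$. The recursion is unchanged at points of this subspace, so the periodic solution persists.

Finally, let $n=3$. A solution cannot leave the set $\{1\leq\rho<2,\ |z|<1/4\}$, since it stays in $\F$, $\rho$ does not increase, and $\dot\sigma<0$ at $\sigma=1/4$. This set has non-empty interior and lies at a positive distance from $x_d$, which proves item ii). \qed

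\end{document}
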